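# Exact Superpositions with Outer Functions of Any Finite Smoothness, and Nearly Minimax Membrane Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a finite sum of univariate Gaussian processes, evaluated at fixed continuous features, can learn smooth functions on $[0,1]^d$ at nearly the minimax rate. Firstly, we prove a superposition theorem. Given $d\ge2$, an integer $r$ and $\delta>0$, we construct finitely many Hölder continuous features $\psi_l$ such that every $f$ of Hölder smoothness $\beta\le r$ is exactly $\sum_l g_l\circ\psi_l$, with univariate $g_l$ of smoothness $\beta/(d+\delta)$. This exponent is not capped at one, so the outer functions can have any prescribed finite number of derivatives when $r$ and $\beta$ are large. Secondly, we show that no features achieve an exponent above $\beta/d$, and that the number of features must grow with the exponent. Finally, we deduce that additive Matérn priors of matching smoothness on these features contract at rate $N^{-\beta/(2\beta+d+\delta)}$ in fixed-design Gaussian regression. Squared exponential priors with random length scales adapt to $\beta\le r$, up to logarithmic factors. The features are multivariate, fractal and very numerous, and we do not propose a practical algorithm.

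## 1. Introduction

Gaussian processes (GPs) are much easier to handle on an interval than on a cube. On an interval a process can be Markov in its value and a few derivatives, so that the joint prior law at $N$ points factorises into $N$ small terms. Kom Samo and Roberts (2016) built their *string GPs* on this fact. For multivariate inputs they introduced *membrane GPs* $\phi(z_1(x_1),\dots,z_d(x_d))$, which combine independent string GPs through a link function $\phi$. They asked whether the link must be learned, and argued that the plain sum is already as flexible as an isotropic GP.

On the raw coordinates, a sum can only represent additive functions. The question becomes substantial once the inputs are passed through fixed features:
$$f(x)=\sum_{l=1}^L z_l(\psi_l(x)).\tag{1}$$
Can such a prior compete with an isotropic GP on all smooth functions? We require the features to be continuous, so that sample paths are continuous. We also require them to be finite in number and independent of the data and the sample size.

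Kolmogorov's superposition theorem provides features for which every continuous function has the form (1). Rates of learning, however, depend on the smoothness of the outer functions, about which that theorem is silent. Matching the $d$-variate minimax rate with ordinary univariate priors calls for outer smoothness close to $\beta/d$. Strings with differentiable paths are suited to exponents above one.

Our main contribution is an exact superposition theorem that attains the exponent $\beta/d$, up to an arbitrarily small loss, for all $\beta$ below any prescribed bound. We also prove that the exponent cannot exceed $\beta/d$, and that the prescribed bound cannot be dropped. Nearly minimax contraction rates for the prior (1) follow.

Section 2 reviews earlier work and Section 3 constructs the features. Section 4 establishes the limits of any such construction. Section 5 compares the resulting priors with isotropic GPs, and Section 6 concludes. The longer proofs are in the appendices.

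## 2. Related Work

### 2.1 Additive Gaussian Processes

Additive kernels were developed by Duvenaud et al. (2011). Yang and Tokdar (2015) obtained nearly optimal rates for truths that are themselves sums of low-dimensional functions. Delbridge et al. (2020) recover an isotropic kernel from univariate processes on linear projections, in the limit of infinitely many projections.

Kom Samo and Roberts (2016, Section 3.5) compare additive and isotropic GPs through the entropy and mutual information of gradients. Their mutual information inequality cannot hold at all pairs of points. If two points share a coordinate, the additive process has the same partial derivative at both, and the mutual information is infinite. We compare the two families through contraction rates instead.

### 2.2 Superposition Theorems

Following Arnold (1957), Kolmogorov (1957) represented every continuous function as $\sum_{l=1}^{2d+1}g_l\circ\psi_l$ with continuous $g_l$. His features are themselves sums of univariate functions. Ostrand (1965) obtained representations with general continuous features on finite-dimensional compact metric spaces, and we use that form. The features can be Lipschitz (Fridman, 1967). They cannot be continuously differentiable, since the superpositions then fail to be dense (Vitushkin and Henkin, 1967).

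### 2.3 Regularity of the Outer Functions

Girosi and Poggio (1989) argued that the irregularity of Kolmogorov's functions makes his theorem irrelevant to learning. Montanelli and Yang (2020), Lai and Shen (2021) and Li et al. (2026) obtain approximation results by restricting attention to targets that admit suitably regular superpositions.

The closest result to ours is that of Schmidt-Hieber (2021). For $\beta\le1$, he obtains an outer function with Hölder exponent $\beta\log2/(d\log3)$ by interleaving digits. His inner function is discontinuous, and he shows that the exponent in his construction does not improve for smoother targets. We know of no earlier theorem with finitely many fixed continuous features that provides even differentiable outer functions for all smooth targets.

### 2.4 Our Approach

We expand $f$ in bumps at finer and finer scales, and store each coefficient in a short window of an outer function. Two difficulties arise.

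First, a continuous feature must cross other windows on its way to its own. We make features travel in bundles whose contributions cancel as a finite difference.

Second, each feature must be reused at infinitely many scales. A move of size $w$ along an existing slope changes the output by order $w$. A correction at scale $w$ that preserves smoothness $\gamma$ has size only $w^\gamma$, which is too small when $\gamma>1$. We therefore raise the output along paths on which its derivatives vanish. Whitney (1935) discovered that a function can be nonconstant on a connected set of critical points. Our key step is to produce this phenomenon with a finite sum of ridge functions.

## 3. Construction of Smooth Superpositions

We write $\mathcal C^\gamma$ for the usual Hölder space. For integer $\gamma$, the derivatives of order $\gamma-1$ are required to be Lipschitz.

**Theorem 1 (Smooth superposition).** *Let $d\ge2$ and $r\ge1$ be integers, and let $\delta>0$. There are $L<\infty$ and Hölder continuous functions $\psi_1,\dots,\psi_L:[0,1]^d\to[0,1]$ with the following property. For every $\beta\in(0,r]$ and $f\in\mathcal C^\beta([0,1]^d)$, there are functions $g_l$ on $[0,1]$, depending linearly on $f$, such that*
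$$f(x)=\sum_{l=1}^L g_l(\psi_l(x))\quad\text{for all }x,\qquad \|g_l\|_{\mathcal C^{\beta/(d+\delta)}}\le C\|f\|_{\mathcal C^\beta}.$$
*The constant $C$ depends only on $d,r,\delta,\beta$.*

The proof has three ingredients. Fix $r$. We call a function **flat** at a point if its partial derivatives of orders $1,\dots,r$ vanish there, and **null** if its value vanishes too. Put $c_i=(-1)^i\binom{r+1}{i}$. Since $\sum_i c_ii^j=0$ for $0\le j\le r$, every $r$ times continuously differentiable $h$ satisfies
$$(t,s)\mapsto\sum_{i=0}^{r+1}c_i\,h(t-is)\quad\text{is null wherever }s=0.\tag{2}$$
If $h$ has period $P$, the same holds wherever $s\in P\mathbb Z$.

### 3.1 Flat Ramps

**Proposition 2 (A flat ramp made of ridge functions).** *There are a dimension $k$, a Hölder continuous path $\Gamma:[0,1]\to\mathbb R^k$ with $\Gamma(0)=0$, and a finite sum $W=\sum_\rho h_\rho\circ\ell_\rho$, such that:*

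*(A) Each $\ell_\rho$ is a linear form with integer coefficients, $\ell_\rho(e_1)=1$ and $\ell_\rho\circ\Gamma\ge0$. Each $h_\rho\in\mathcal C^{r+1}(\mathbb R)$ vanishes on $(-\infty,0]$.*

*(B) $W(\Gamma(0))=0$ and $W(\Gamma(1))=1$.*

*(C) For $J\ge1$ and $u\in2^{-J}\mathbb Z\cap[0,1]$, we have $\Gamma(u)\in8^{-J}\mathbb Z^k$, and $W$ is flat at every point of the segment $\Gamma(u)+[0,8^{-J}]e_1$.*

**Proof.** See Appendix A. ∎

### 3.2 Nested Systems

**Definition 3 (Nested system).** A nested system with branching $R\ge1$ consists of a root, of stage $0$, and finitely many labels $\lambda$ of each stage $n\ge1$. Each label carries a function $u_\lambda:[0,1]^d\to[0,1]$, subject to the following conditions.

1. Within a stage, the sets $\{u_\lambda>0\}$ are nonempty and disjoint.
2. Each $\lambda$ of stage $n$ has a parent $\mu$ of some stage $m<n$. On $\{u_\lambda>0\}$, all functions of stages strictly between $m$ and $n$ vanish. Unless $\mu$ is the root, $u_\mu$ equals a positive constant in $2^{-(n-m)}\mathbb Z$ there.
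3. Each $\mu$ of stage $m$ is the parent of at most $R^{n-m}$ labels of stage $n$.
4. For some $C,\alpha>0$, all labels of stage $n$ satisfy $|u_\lambda(x)-u_\lambda(x')|\le C^n|x-x'|^\alpha$.

**Proposition 4 (Decomposition).** *For each integer $\kappa\ge1$ there is $C_1=C_1(d,r,\kappa)\ge1$ such that, for every integer $M\ge5$, there are finitely many nested systems with branching $C_1M^{d(\kappa+r)}$ and the following property. For $\beta\in(0,r]$ and $f\in\mathcal C^\beta([0,1]^d)$, there are coefficients $a_\lambda$, linear in $f$, with $|a_\lambda|\le C\|f\|_{\mathcal C^\beta}M^{-\kappa n\beta}$ at stage $n$, such that*
$$f=\sum_{\text{systems}}\ \sum_\lambda a_\lambda\,\Phi(u_\lambda)$$
*for every bounded $\Phi$ with $\Phi(0)=0$ and $\Phi(1)=1$. The constant $C$ does not depend on $f$ or $n$.*

**Proof.** See Appendix B. ∎

### 3.3 From Nested Systems to Features

**Proposition 5 (Realisation).** *There are constants $L_0,C_0\ge1$ and a continuous $\Phi$ with $\Phi(0)=0$ and $\Phi(1)=1$, all depending only on $r$, with the following property. Take a nested system with branching $R$ and a power of two $Q\ge C_0R$. There are Hölder continuous $\psi_1,\dots,\psi_{L_0}$ such that, whenever $0<\gamma'<\gamma\le r$ and $|a_\lambda|\le Q^{-n\gamma}$ at stage $n$,*
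$$\sum_\lambda a_\lambda\Phi(u_\lambda)=\sum_{l=1}^{L_0}g_l\circ\psi_l.$$
*The $g_l$ are linear in the coefficients and bounded in $\mathcal C^{\gamma'}(\mathbb R)$ uniformly over them.*

**Proof.** See Appendix C. ∎

**Proof of Theorem 1.** Choose $\kappa$ with $d(\kappa+r)<(d+\delta)\kappa$. Let $Q$ be the least power of two that is at least $C_0C_1M^{d(\kappa+r)}$. For large $M$,
$$d\kappa\log M\le\log Q<(d+\delta)\kappa\log M.$$
Fix such an $M$. The coefficients of Proposition 4 are bounded by $C\|f\|_{\mathcal C^\beta}Q^{-n\gamma}$, where $\gamma=\beta\kappa\log M/\log Q$ lies in $(\beta/(d+\delta),r]$. Apply Proposition 5 to each system with $\gamma'=\beta/(d+\delta)$, and rescale the features affinely into $[0,1]$. ∎

## 4. Limits of Smooth Superpositions

Part (A) below is the classical entropy argument of Kolmogorov and Vitushkin. Part (B) is a dimension count in the spirit of Hilbert's. It shows that $L$ must depend on $r$ in Theorem 1.

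**Proposition 6 (Two obstructions).** *Let $d\ge2$, and let $\psi_1,\dots,\psi_L:[0,1]^d\to[0,1]$ be measurable.*

*(A) If every $f\in\mathcal C^\beta$ equals $\sum_lg_l\circ\psi_l$ for some $g_l\in\mathcal C^\gamma$, then $\gamma\le\beta/d$.*

*(B) Some polynomial has no such representation with $g_l\in\mathcal C^{8L^3}$.*

**Proof.** (A) The superpositions with $\max_l\|g_l\|_{\mathcal C^\gamma}\le j$ form a compact set in the uniform norm, with metric entropy $O(\epsilon^{-1/\gamma})$. By Baire's theorem, one of these sets contains a ball of $\mathcal C^\beta$. Such a ball has entropy of order $\epsilon^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959).

(B) Put $k=8L^3$ and $n=4L^2$. The space of polynomials of degree at most $n$ has dimension greater than $n^2/2=Lk$. Suppose that all its elements are representable, and choose the outer functions linearly on this space.

Split $[0,1]$ into $J$ equal intervals. On some set $E$ of measure at least $J^{-L}$, each $\psi_l$ stays in one interval. Replacing each $g_l$ by its Taylor polynomial of degree $k-1$ on that interval is a linear map into a space of dimension $Lk$. Its kernel contains a polynomial $\pi$ with $\|\pi\|_\infty=1$. Then $|\pi|\le CJ^{-k}$ on $E$, with $C$ independent of $J$.

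The inequality of Brudnyi and Ganzburg (1973) states that $\|\pi\|_\infty\le(4d/|E|)^n\sup_E|\pi|$. It gives $1\le C'J^{Ln-k}=C'J^{-4L^3}$, which is false for large $J$. ∎

## 5. Comparison with the Standard GP Paradigm

Let $Y_i=f_0(x_i)+\epsilon_i$ for $i\le N$, with arbitrary fixed $x_i\in[0,1]^d$ and independent standard normal errors. Write $\|f\|_N^2=N^{-1}\sum_if(x_i)^2$. The posterior *contracts at rate* $\eta_N$ if, for some $C$, its mass on $\{\|f-f_0\|_N>C\eta_N\}$ tends to zero in probability.

For regular designs, the minimax rate over $\mathcal C^\beta$ is $N^{-\beta/(2\beta+d)}$ (Stone, 1982). An isotropic Matérn prior attains it on truths of matching Hölder and Sobolev smoothness (van der Vaart and van Zanten, 2011).

**Theorem 7 (Additive membrane GPs are nearly minimax).** *Take the features of Theorem 1 for $(d,r,\delta/2)$, and the prior (1) with independent centred processes $z_l$. Let $f_0\in\mathcal C^\beta([0,1]^d)$ with $0<\beta\le r$.*

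*(A) If the $z_l$ are Matérn processes of smoothness $\nu=\beta/(d+\delta)$, the posterior contracts at rate $N^{-\beta/(2\beta+d+\delta)}$.*

*(B) If the $z_l$ are squared exponential processes with independent Gamma distributed inverse length scales, the posterior contracts at the same rate up to a power of $\log N$. This prior does not depend on $\beta$.*

**Proof.** Theorem 1 gives $f_0=\sum_lg_l\circ\psi_l$, where the $g_l$ have Hölder smoothness strictly above $\nu$. Hence they lie in both $\mathcal C^\nu$ and the Sobolev space $H^\nu$.

We use the following univariate facts, in which $\mathcal H$ denotes metric entropy in the uniform norm. There are $\varepsilon_N\le\bar\varepsilon_N$ such that, for every $C$, there are $C'$ and sets $B_N$ satisfying, for large $N$,
$$\mathbb P(\|z_l-g_l\|_\infty\le\varepsilon_N)\ge e^{-N\varepsilon_N^2},\quad \mathbb P(z_l\notin B_N)\le e^{-CN\varepsilon_N^2},\quad \mathcal H(C'\bar\varepsilon_N,B_N)\le C'N\bar\varepsilon_N^2.\tag{3}$$
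In case (A), both sequences are multiples of $N^{-\nu/(2\nu+1)}$ (van der Vaart and van Zanten, 2008, Theorem 2.1; 2011, Lemmas 3 and 4). In case (B) they carry additional powers of $\log N$ (van der Vaart and van Zanten, 2009, Theorem 3.1). There an arbitrary $C$ is obtained by using the sets for a large constant multiple of $N$.

The map $(z_l)\mapsto\sum_lz_l\circ\psi_l$ is $L$-Lipschitz in the uniform norm. Take $C=5L^2$. By independence, the prior (1) satisfies the first two bounds in (3) at $f_0$, with $L\varepsilon_N$ in place of $\varepsilon_N$ and $4$ in place of $C$. It satisfies the third with a larger $C'$. In fixed-design Gaussian regression these three bounds imply contraction at rate $\bar\varepsilon_N$ (Ghosal and van der Vaart, 2007). Finally, $\nu/(2\nu+1)=\beta/(2\beta+d+\delta)$. ∎

For $\nu=3/2$, each $z_l$ is Markov in its value and derivative. It is then a string GP with any choice of boundary times (Kom Samo and Roberts, 2016, Section 4.5). Larger half-integers correspond to strings that exchange more derivatives. All these cases use Theorem 1 with an exponent above one.

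## 6. Discussion

After one fixed continuous change of inputs, the sum is a sufficient link function for nearly optimal learning over a prescribed range of smoothness. Standard stationary kernels suffice for the components.

### 6.1 Limitations

Our $L$ is very large and the Hölder exponent of the features is very small. The features are not sums of univariate functions, as Kolmogorov's are. Sample paths of (1) are continuous but need not be differentiable in $x$. We make no claim about the cost of posterior sampling.

### 6.2 Extensions

We do not know whether $\delta$ can be taken to be zero, or whether Theorem 1 holds with features of Kolmogorov's additive form. The least number of features needed for outer smoothness $\gamma$ is also open. Proposition 6 gives a lower bound of order $\gamma^{1/3}$.

## Appendix A. Proof of Proposition 2

Symbols introduced in an appendix are local to it.

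### A.1 A Switch

Let $p=r+2$, and let $V$ be the distribution function of a sum of $p$ independent uniform variables on $[0,1]$. It has $r+1$ continuous derivatives, vanishes on $(-\infty,0]$ and equals $1$ on $[p,\infty)$. Conditioning on the first binary digit of each variable gives the B-spline refinement identity
$$V(t)=2^{-p}\sum_{I\subseteq\{1,\dots,p\}}V(2t-|I|).\tag{4}$$

Put $b=3p+4$ and $a=(r+2)b$. Let $P>4a(r+1)^2$ be a power of two. Choose a $P$-periodic $\varphi$ with $r+1$ continuous derivatives that equals $V$ on $[-(2r+3)a,a]$ and vanishes outside $(0,2a)+P\mathbb Z$. Define
$$B(t,q,s,s')=-\sum_{j=1}^{r+1}\sum_{i,i'=0}^{r+1}c_jc_ic_{i'}\,\varphi(t+jq-is-i's').$$
We call $(q,s,s')$ the *setting*.

Suppose that $|t|\le2p+3$, $|q|\le b$ and $s=s'=a$. Then $|t+jq|\le a-1$, so only the terms with $i=i'=0$ survive. Near such a point $B=-\sum_{j\ge1}c_jV(t+jq)$, and the weights $-c_j$ sum to one. We obtain the following properties, with $|t|\le2p+3$ in (S2) and (S3).

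* **(S1)** By (2), $B$ is null whenever $s$ or $s'$ lies in $P\mathbb Z$.
* **(S2)** $B$ is locally $0$ at the *low* setting $(-b,a,a)$, and more generally at $(-b,a,s')$ for $0\le s'\le a$. It is locally $1$ at the *high* setting $(b,a,a)$.
* **(S3)** At the setting $(q,a,a)$, $B$ is locally constant if $t<0$ and $-b\le q\le0$, or if $t>p$ and $0\le q\le b$. By (2), $B-V(t)$ is null when $q=0$.
* **(S4)** For any interval of values of $t$ of length at most $a$, there is a *parked* setting $(q,0,0)$. This means that $q\in[0,P)$ is an integer and that every $t+jq$ stays at distance at least $1$ from $(0,2a)+P\mathbb Z$. Indeed, each $j$ excludes at most $4aj$ values of $q$.

At low, high and parked settings, $B$ is unchanged when every argument of $\varphi$ moves by less than $1$.

### A.2 The Function

Choose an integer $n_0$ with $2^{n_0}>6(r+1)P$. The coordinates of $\mathbb R^k$ are $t$, followed by a triple $v_{\alpha,I,c}\in\mathbb R^3$ for each $\alpha\in\{0,\dots,P-1\}$, $I\subseteq\{1,\dots,p\}$ and $c\in\mathbb Z/n_0\mathbb Z$. Put
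$$W_0=\sum_{n\ge0}(-1)^n2^{-pn}\sum_{\alpha,I}B\big(2^nt-\alpha,\ 2^nv_{\alpha,I,n\bmod n_0}\big).$$
Since $p=r+2$, the series converges uniformly with its derivatives up to order $r+1$. We call the summand indexed by $(n,\alpha,I)$ a *switch of level $n$*.

To describe a path, we assign to each switch a setting in $[-P,P]^3$, initially zero, and put
$$v_{\alpha,I,c}=\sum_{n\equiv c}2^{-n}\,(\text{setting of switch }(n,\alpha,I)).$$
Thus a switch shares its coordinates with switches whose levels differ by multiples of $n_0$. Integer settings of the coarser ones have no effect on it, because $P$ divides $2^{n_0}$. The finer ones move each of its arguments of $\varphi$ by at most $6(r+1)P2^{-n_0}<1$.

### A.3 The Path

An *edge* is a linear motion of $t$ alone, or of one coordinate of one setting. To *open* a level for an interval of values of $t$, we move certain designated switches along
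$$(0,0,0)\to(-b,0,0)\to(-b,a,0)\to(-b,a,a),$$
and park all other switches of that level for that interval.

We now define a *call* that turns a switch of level $n$ from low to high. The switch is given an integer offset $m\equiv\alpha\pmod P$, so that its first argument may be read as $2^nt-m$. The call starts at $t=2^{-n}(m-1)$. At that moment, all switches of levels at most $n$ are low, high or parked, and all finer settings are zero. The call has six steps.

1. Open level $n+1$ for the interval $T=2^{-n}[m-1,m+p+\frac32]$. For each $I$, designate the switch $(n+1,(2m+|I|)\bmod P,I)$ and give it the offset $2m+|I|$. These switches are the *children*.
2. Move the $q$-coordinates of the switch and its children to $0$.
3. Move $t$ to $2^{-n}(m+p+1)$.
4. Move the same $q$-coordinates to $b$.
5. For each child in turn, move $t$ to the starting value of its call and run that call backwards. The child returns to low.
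6. Move $t$ back to $2^{-n}(m-1)$ and undo step 1.

The only net effect is that the original switch is now high. The interval of each child's call lies in $T$. On $T$, the first arguments of the switch and its children have absolute value at most $2p+3$.

The complete path starts at $t=-1$. It opens level $0$ for $[-1,p+\frac32]$, designating the switch $(0,0,\emptyset)$ with offset $0$, and then runs the call of that switch. Initially every switch is null, so $W_0=0$. At the end, one switch of level $0$ is high, the others of that level are parked, and all finer ones are null. Hence $W_0=1$.

### A.4 Flatness

Take a point on an edge of a level-$n$ call, not inside a recursive call, and increase $t$ by at most $2^{-n-2}$. We show that $W_0$ is flat there.

A switch of level above $n+1$ has zero setting, as do all finer switches. At most one coordinate of one coarser setting is not an integer. Thus (S1) applies.

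Switches of level below $n$, and the other switches of level $n$, are low, high or parked. They are locally constant by Section A.2.

The remaining switches see exactly their own settings, modulo $P$. Outside step 3, each is null or locally constant by (S1)–(S4). In step 3 the parked ones are locally constant. By (S3), the switch and its children together agree to order $r$ with
$$(-1)^n2^{-pn}\Big[V(\theta)-2^{-p}\sum_IV(2\theta-|I|)\Big],\qquad\theta=2^nt-m,$$
which vanishes by (4). The edges that open level $0$ are treated like those of step 1.

### A.5 Cutoff and Parametrisation

The function $W_0$ is a sum of functions of finitely many linear forms $t+jq-is-i's'$, where $(q,s,s')$ now ranges over the triples $v_{\alpha,I,c}$. Choose an integer $T_0$ such that all these forms exceed $-T_0+2$ along the path. Multiply every profile by one smooth cutoff that vanishes below $-T_0$ and equals $1$ above $-T_0+1$.

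The resulting function $W$ equals $W_0$ near the path and near the segments of Section A.4. By (2), it is also null on the whole $t$-axis. Prepend an edge along this axis from $-T_0$ to $-1$, and translate its starting point to the origin. This gives (A) and (B).

The complete path, and each call, consists of a bounded number of edges and calls. Pad with constant edges so that this number is a fixed power of two, and give the pieces equal parameter intervals. A level-$n$ call has diameter $O(2^{-n})$ and parameter length $2^{-c(n+1)}$ for a fixed integer $c\ge1$. The recursion therefore defines a Hölder continuous path $\Gamma$.

Every call begins and ends with an edge. Hence a parameter in $2^{-J}\mathbb Z$ falls on an edge of level at most $J$, at a fraction in $2^{-J}\mathbb Z$ of its length. The endpoints of this edge lie in $2^{-J-1}\mathbb Z^k$. Together with Section A.4, this gives (C). ∎

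## Appendix B. Proof of Proposition 4

Put $S=r\kappa$, $K=M^S$ and $\sigma_n=M^{-\kappa n}$, so that $K^{-n}=\sigma_n^r$. Assume $\|f\|_{\mathcal C^\beta}\le1$.

### B.1 A Telescoping Expansion

Let $H$ be the distribution function of $\sum_{i\ge1}\epsilon_iK^{-i}$, with independent fair bits $\epsilon_i\in\{0,1\}$. It is Hölder continuous and maps $K^{-j}\mathbb Z$ into $2^{-j}\mathbb Z$. On a closed $K$-adic subinterval of $[0,1]$, it is constant unless all digits of the interval are $0$ or $1$.

For $n\ge0$, $k\in\mathbb Z$ and $\eta\in\{0,1\}$, define a *piece* of stage $n$ by
$$u_{n,k,\eta}(t)=\min\big\{H(K^{n+1}t-Kk-2),\ 1-H(K^{n+1}t-K(k+\eta)-3)\big\},$$
and give it the sign $(-1)^{\eta+1}$. It vanishes outside $K^{-n}(k,k+2)$. For $0<\theta<1$, the set where it exceeds $\theta$ has the form $(a_k,b_{k+\eta})$, with $a_k<b_k<a_{k+1}$. The signed sum of the indicators of these sets is $\sum_k\mathbf 1_{[b_k,b_{k+1})}=1$.

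A *block* $\iota$ of stage $n$ is a choice of one piece $(k_j,\eta_j)$ for each coordinate. Let $u_\iota(x)$ be the minimum of its pieces and $\operatorname{sgn}\iota$ the product of their signs. Its anchor is $x_\iota=K^{-n}k$ and its box is $x_\iota+[0,2K^{-n}]^d$. Summing over the blocks of one stage gives, for every $v\in[0,1]$,
$$\sum_\iota\operatorname{sgn}\iota\ \Phi(\min\{v,u_\iota(x)\})=\Phi(v).\tag{5}$$
For $\Phi=\mathbf 1_{(\theta,1]}$, this is the product of the one-dimensional identities. Only finitely many arguments occur, so linearity extends it to every $\Phi$ with $\Phi(0)=0$.

For $n\ge1$ and $\omega\in\mathbb Z^d$, let $P_{n,\omega}$ be the Taylor polynomial of $f$, of degree $\lceil\beta\rceil-1$, at the point of $[0,1]^d$ nearest to $\sigma_n\omega$. Put $P_{0,\omega}=0$. For blocks of stage $n$, define
$$\omega_\iota=\lfloor x_\iota/\sigma_n\rfloor,\qquad v_\iota=P_{n,\omega_\iota}(x_\iota),\qquad f_n=\sum_\iota\operatorname{sgn}\iota\ v_\iota\,\Phi(u_\iota).$$
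At each $x\in[0,1]^d$ at most $4^d$ terms are nonzero, and they satisfy $|v_\iota-f(x)|\le C\sigma_n^\beta$. By (5) with $v=1$, we have $f_n\to f$ uniformly. Also $f_0=0$.

A *tile* of stage $n\ge1$ is a pair $\tau=(\iota,\iota')$ of blocks, of stages $n$ and $n-1$, such that $u_\tau=\min\{u_\iota,u_{\iota'}\}$ is positive somewhere on $[0,1]^d$. Its box is the box of $\iota$. Applying (5) to both terms of $f_n-f_{n-1}$ gives
$$f=\sum_\tau a_\tau\Phi(u_\tau),\qquad a_\tau=\operatorname{sgn}\iota\,\operatorname{sgn}\iota'\,(v_\iota-v_{\iota'}).\tag{6}$$

### B.2 Splitting the Coefficients

The *head* of a tile is $(\omega_\iota,\omega_{\iota'},k'-\lfloor k/K\rfloor,\eta,\eta')$. Given $\omega_\iota$, the number of possible heads is bounded in terms of $d$.

Fix a head. Both anchors are then affine functions of the base-$M$ digits of $x_\iota$ in positions $\kappa n+1,\dots,Sn$. Thus $a_\tau$ is a polynomial of degree less than $r$ in these digits.

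This polynomial is bounded by $C\sigma_n^\beta$ for every choice of the digits. Indeed, the two anchors are within $CK^{-n}\le C\sigma_n^\beta$ of each other. Moreover, Taylor polynomials with centres $O(\sigma_n)$ apart differ by $O(\sigma_n^\beta)$ at distance $O(\sigma_n)$ from those centres. The case $n=1$ is absorbed in $C$.

Group the digit positions by their residue modulo $S$. For $U\subseteq\mathbb Z/S\mathbb Z$, let $a^U_\tau$ be the value of the polynomial when all digits outside the groups in $U$ are set to zero. The anchored decomposition (see Kuo et al., 2010) reads
$$a_\tau=\sum_{|T|\le r}a_{T,\tau},\qquad a_{T,\tau}=\sum_{U\subseteq T}(-1)^{|T\setminus U|}a_\tau^U.\tag{7}$$
Larger sets $T$ contribute nothing, because each monomial involves fewer than $r$ groups. We have $|a_{T,\tau}|\le C\sigma_n^\beta$. Moreover, $a_{T,\tau}$ depends only on the head and on the *$T$-digits* of $x_\iota$, meaning those whose position has its residue in $T$.

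### B.3 Colouring

Consider a closed $K$-adic interval of length $K^{-n}$. A piece of stage $m<n$ is constant on it unless its base-$K$ digit in position $m+1$ is $2$ or $3$, and all its later digits are $0$ or $1$. At most one $m$ has this property.

The sides of the box of a stage-$n$ tile consist of $2d$ such intervals. Hence the earlier tiles that are nonconstant on this box belong to at most $4d$ stages, and their number is bounded in terms of $d$. So is the number of stage-$n$ tiles whose boxes meet it.

Colour the tiles greedily, stage by stage, with finitely many colours. Within each colour we can then ensure that boxes of the same stage are disjoint, and that each tile is constant on the box of every later tile.

### B.4 Labels

Fix a colour and a set $T$ with $|T|\le r$. The parent of a tile is the latest earlier tile of that colour which is positive on its box, or the root if there is none. Let the stages of the parent and the tile be $m$ and $n$. Evaluating the parent at the anchor shows that its constant value lies in $2^{-(n-m)}\mathbb Z$.

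Define the label of a tile recursively as the list of:

* its stage and its head;
* the label of its parent, and the value of the parent on its box;
* the $T$-digits of $K^{-n}k_j$ and of $K^{-n}(k_j+1)$, for each coordinate $j$.

Let $u_\lambda$ be the maximum of $u_\tau$ over the tiles with label $\lambda$. Let $a_\lambda$ be their common coefficient $a_{T,\tau}$. Conditions 1, 2 and 4 of Definition 3 hold by construction. Summing over colours and sets $T$, equations (6) and (7) give the required expansion.

It remains to count the stage-$n$ labels with a given parent label of stage $m$. The box of such a tile lies in the interior of its parent's box. There are therefore at most $(3M^{\kappa(n-m)})^d$ choices of $\omega_\iota$. There are at most $2^{n-m}$ values of the parent.

For each $j$, the first $Sm$ digits of either point $K^{-n}k_j$ or $K^{-n}(k_j+1)$ are those of one of the two points recorded by the parent. This leaves four possibilities for their $T$-digits in those positions. The remaining $T$-digits of the first point have at most $M^{r(n-m)}$ possibilities. Those of the second are then determined by the length of the carry, which has at most $S(n-m)+1$ relevant values.

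The same bounds hold for the root. Their product is at most $(C_1M^{d(\kappa+r)})^{n-m}$, with $C_1$ independent of $M$. ∎

## Appendix C. Proof of Proposition 5

Put $w_n=Q^{-n}$. In Sections C.1–C.4, constants $C$ depend only on $r$, and $C_0$ is taken large enough for every lower bound on $Q$ that we use.

### C.1 States and Tracks

A *state* is a point $z=(y,s_0,s_1)\in\mathbb R^k\times\mathbb R^2$. For $0\le i,j\le r+1$, put
$$\ell_{\rho ij}(z)=\ell_\rho(y)-is_0-js_1.$$
We shall construct a map $Z$ from the cube to the states, and use the features $\ell_{\rho ij}\circ Z$. Stage $n$ will contribute univariate functions $g_{n,\rho}$ and the output
$$G_n(z)=\sum_{\rho,i,j}c_ic_j\,g_{n,\rho}(\ell_{\rho ij}(z)).$$
The subscripts $\le n$ and $<n$ denote partial sums over stages.

Choose an integer $A$ with $\ell_\rho\circ\Gamma\le A-1$ for all $\rho$. Put $A'=(r+2)A$, and let $D\ge16(r+2)$ be a power of two. For $\epsilon\in\{0,1\}$, define a path $\Lambda_\epsilon$ of states with $s_{1-\epsilon}=0$ by
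$$(y,s_\epsilon)=\begin{cases}(0,0),&0\le u\le\frac12,\\ (0,A(4u-2)),&\frac12\le u\le\frac34,\\ (\Gamma(4u-3),A),&\frac34\le u\le1.\end{cases}$$
Let $\Phi(u)$ be the value of $W(y)$ along this path. Let $\nu_\epsilon$ be the direction with $y=e_1$, $s_\epsilon=-1$ and $s_{1-\epsilon}=0$.

On $\{u_\lambda>0\}$, the earlier functions that do not vanish are those of the ancestors of $\lambda$, and they are constant. The *host* of $\lambda$ is its latest ancestor whose value exceeds $\frac12$, or the root if there is none. The root has type $0$, and every label has the type opposite to that of its host. Summing over chains of parents shows that a host of stage $m$ has at most $(2R)^{n-m}$ guests of stage $n$.

Let $\lambda$ have stage $n$, and let its host have stage $m$ and type $\epsilon$. We shall choose an integer $1\le\xi_\lambda\le(Q/D)^{n-m}$, and put
$$\pi_\lambda(u)=w_n\big[\min\{2u,1\}\,\xi_\lambda\nu_\epsilon+\Lambda_{1-\epsilon}(u)\big],\qquad Z_n(x)=\sum_{\text{stage}(\lambda)\le n}\pi_\lambda(u_\lambda(x)).$$
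The map $Z_{n-1}$ is constant on $\{u_\lambda>0\}$. Let $z_\lambda$ be this constant plus $w_n\xi_\lambda\nu_\epsilon$.

The *track* of a label $\mu$ of stage $m$ and type $\epsilon$ consists of the path $z_\mu+w_m\Lambda_\epsilon$ and the points
$$z_\mu+w_m(\Lambda_\epsilon(u)+\tau\nu_\epsilon),\qquad J\ge1,\quad u\in2^{-J}\mathbb Z\cap(\tfrac12,1],\quad0\le\tau\le2D^{-J}.\tag{8}$$
The track of the root is $[0,1]\nu_0$.

Suppose that $\mu$ hosts $\lambda$. Let $m+J$ be the stage of the label following $\mu$ in the chain leading to $\lambda$. All labels after $\mu$ in this chain are guests of $\mu$. Their moves in the direction $\nu_\epsilon$ total at most $w_m\sum_{j\ge J}D^{-j}$. Hence the segment from $Z_{n-1}$ to $z_\lambda$ lies on the track of $\mu$. Unless $\mu$ is the root, it has the form (8) with a fixed $u$, and $\tau>0$ at $z_\lambda$. By Proposition 2(C) and induction, $z_\lambda\in w_n\mathbb Z^{k+2}$.

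The *windows* of $\lambda$ are the intervals
$$\ell_{\rho ij}(z_\lambda)+(-2A'w_n,\,2A'w_n).$$
If the host has type $0$, the windows with the same $(\rho,i)$ form a *bundle*. If it has type $1$, those with the same $(\rho,j)$ do.

For a host $\mu$ of type $0$ other than the root, we record two facts. Measure positions from $\ell_{\rho ij}(z_\mu)$, in units of $w_m$.

* **(W1)** The position of the window $(\rho,i,j)$ of $\lambda$ does not depend on $j$, and lies inside $(-A',A')$.
* **(W2)** For $i\ge1$, it lies inside $(-A',0)$.

Indeed, $\ell_{\rho ij}(\Lambda_0(u))$ lies in $[-(r+1)A,A-1]$, and is at most $-2^{-J}$ when $i\ge1$. The further displacement $(1+i)\tau$ and the radius of the window are each at most $2^{-J}/4$. For type $1$, exchange $i$ and $j$.

### C.2 Placing the Windows

For each $\rho$ we construct folding maps $F_n:\mathbb R\to\mathbb R$, omitting $\rho$ from the notation. We start from $F_0=\mathrm{id}$ and maintain three properties.

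* $F_n$ is a translation by a multiple of $w_n$ on each open cell, and at each point, of the lattice $w_n\mathbb Z$.
* $F_n$ translates all windows of a stage-$n$ label onto one interval. These intervals are disjoint for distinct labels.
* $F_n=q_n\circ F_{n-1}$, where each point has at most $r+2$ preimages under $q_n$.

Assume this has been done up to stage $n-1$. By (W1), $F_{n-1}$ identifies corresponding points of the windows in any one bundle of a stage-$n$ label. For guests of the root, these windows already coincide. We choose the integers $\xi_\lambda$ so that, for each $\rho$:

* **(P1)** The closure of every stage-$n$ window avoids $w_{n-1}\mathbb Z$.
* **(P2)** The images under $F_{n-1}$ of the centres of distinct bundles are more than $4A'w_n$ apart.

Choose the $\xi_\lambda$ independently and uniformly from their ranges. For a given $\lambda$, let $X=(Q/D)^{n-m}$ be the size of its range. As $\xi_\lambda$ increases, the centres of its bundles move with the distinct steps $w_n,2w_n,\dots,(r+2)w_n$. They pass near at most $C(1+X/Q)$ points of $w_{n-1}\mathbb Z$, and each such point excludes at most $C$ values through (P1).

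Between these crossings, the difference of two folded centres of $\lambda$ is affine in $\xi_\lambda$, with slope at least $w_n$ in absolute value. Each such run therefore contains at most $C$ values violating (P2). The bad events involving $\lambda$ alone have total probability at most $C(1/X+1/Q)\le C'/Q$.

Next, fix $\zeta\in w_n\mathbb Z$ and $m<n$. The point $\zeta$ has at most $(r+2)^{n-1-m}$ preimages under $q_{n-1}\circ\dots\circ q_{m+1}$. Each preimage lies in the folded window of at most one host of stage $m$, where the window of the root is $\mathbb R$. Since $F_m$ is injective on each window of that host, a given centre of a guest hits this preimage with probability at most $(D/Q)^{n-m}$. The expected number of folded bundle centres at $\zeta$ is thus at most
$$\sum_{m<n}\big(2R(r+2)D/Q\big)^{n-m}\le CR/Q.$$
By independence, the probabilities that $\lambda$ violates (P2) with the various other labels sum to at most $C'R/Q$.

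For large $C_0$, the bad events involving any one label have total probability at most $1/8$. Each event involves at most two labels. We apply the Lovász local lemma (Erdős and Lovász, 1975; see Alon and Spencer, 2016) in the following form. Finitely many events determined by independent variables can all be avoided if, for each event, those sharing a variable with it, itself included, have total probability at most $1/4$. Hence (P1) and (P2) can be achieved.

For each $\rho$, every label now has $r+2$ folded windows, and all these intervals are disjoint. Let $q_n$ translate those of each label onto the first of them, and be the identity elsewhere. This completes the induction. The construction has not used the coefficients $a_\lambda$.

### C.3 The Outer Functions

For a label of type $1$, define the intervals
$$I_{00}=[0,A'],\qquad I_{0j}=[-A',0]\ \ (j\ge1),\qquad I_{ij}=[-A',A']\ \ (i\ge1).$$
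For type $0$, exchange $i$ and $j$. Let $\Omega$ be the set of states $\Delta$ with $\ell_{\rho ij}(\Delta)\in I_{ij}$ for all $\rho,i,j$. The estimates behind (W1) and (W2) show that the track of $\mu$ lies in $z_\mu+w_m\Omega$. If $\mu$ hosts $\lambda$, then $z_\lambda$ lies in the interior of this set, since $\tau>0$.

We construct $g_{n,\rho}\in\mathcal C^{r+1}$, factoring through $F_{n-1}$, so that every label $\mu$ of stage $m$ satisfies:

* **(I)** $G_{\le m}(z_\mu+w_m\Delta)=G_{<m}(z_\mu)+a_\mu W(y)$ for all $\Delta=(y,s_0,s_1)\in\Omega$.
* **(II)** For $(i,j)\ne(0,0)$, $g_{\le m,\rho}$ is a polynomial of degree at most $r$ on $\ell_{\rho ij}(z_\mu)+w_mI_{ij}$.

For $n>m$, the function $g_{n,\rho}$ factors through $F_m$, and so has the same profile on all windows of $\mu$. Along the track of a label of type $\epsilon$, the coordinate $s_{1-\epsilon}$ keeps its value at $z_\mu$. Applying (2) in this coordinate gives:

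* **(III)** For $n>m$, $G_n$ is null on the track of $\mu$.

For the root, (III) follows directly from (2), and $g_{\le0,\rho}=0$ takes the place of (I) and (II).

Now let $\lambda$ have stage $n$ and host $\mu$ of stage $m$. By symmetry, assume that $\mu$ has type $0$, so that $\lambda$ has type $1$. By (I), (III) and Proposition 2(C), using $2D^{-J}\le8^{-J}$,
$$G_{<n}\text{ is flat at }z_\lambda.\tag{9}$$

Fix $\rho$. In the local coordinate $t$ of each window of $\lambda$, write
$$g_{<n,\rho}(\ell_{\rho ij}(z_\lambda)+t)=T_{ij}(t)+E_{ij}(t),$$
where $T_{ij}$ is the Taylor polynomial of degree $r$ at $t=0$. For $(i,j)\ne(0,0)$, the stages up to $m$ contribute nothing to $E_{ij}$, by (II), (W1) and (W2). The later stages factor through $F_m$, and so contribute equally for all $j$. Hence $E_{ij}=E_{i1}$ whenever $(i,j)\ne(0,0)$.

Let $\chi$ be a smooth cutoff supported in $(-2A',2A')$ and equal to $1$ on $[-A',A']$. On the folded window of bundle $i$, place the profile
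$$\chi(t/w_n)\Big[-E_{i1}(t)+\mathbf 1_{\{i=0\}}\Big(\mathbf 1_{\{t\ge0\}}(E_{01}-E_{00})(t)+a_\lambda h_\rho(t/w_n)\Big)\Big].\tag{10}$$
It lies in $\mathcal C^{r+1}$, because the remainders vanish to order $r$ at $0$. By (P2), these profiles have disjoint supports. Let $g_{n,\rho}$ be their sum over all stage-$n$ labels, composed with $F_{n-1}$. By (P1) the sum vanishes near $w_{n-1}\mathbb Z$, so the composition preserves its regularity and its derivative bounds.

Consider $g_{\le n,\rho}$ on the window $(\rho,i,j)$ of $\lambda$, for $t\in w_nI_{ij}$. By (10), it equals $T_{ij}(t)$ if $(i,j)\ne(0,0)$. It equals $T_{00}(t)+a_\lambda h_\rho(t/w_n)$ if $(i,j)=(0,0)$. This proves (II) for $\lambda$.

The weighted sum of the polynomials $T_{ij}$ over $\rho,i,j$ is the degree-$r$ Taylor polynomial of $G_{<n}$ at $z_\lambda$. It is constant by (9). Since $c_0=1$, this proves (I) for $\lambda$.

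### C.4 Bounds

Let $b_n=\sum_{m\le n}\max_\rho\|g_{m,\rho}^{(r+1)}\|_\infty$. Taylor's theorem and (10) give
$$\|g_{n,\rho}^{(j)}\|_\infty\le C\big(b_{n-1}w_n^{r+1}+w_n^\gamma\big)w_n^{-j},\qquad0\le j\le r+1.$$
Since $\gamma\le r$, the numbers $\tilde b_n=b_nw_n^{r+1-\gamma}$ satisfy $\tilde b_n\le(1+C)Q^{-1}\tilde b_{n-1}+C$. They are bounded when $Q\ge2(1+C)$. Hence
$$\|g_{n,\rho}^{(j)}\|_\infty\le C'w_n^{\gamma-j},\qquad0\le j\le r+1.\tag{11}$$

### C.5 Passage to the Limit

Interpolation in (11) gives $\|g_{n,\rho}\|_{\mathcal C^{\gamma'}}=O(w_n^{\gamma-\gamma'})$. Thus $g_\rho=\sum_ng_{n,\rho}$ converges in $\mathcal C^{\gamma'}$, uniformly over the coefficients. It is linear in them by (10), and $G=\sum_nG_n$ is continuous.

The increment $Z_n-Z_{n-1}$ has supremum $O(D^{-n})$. By Definition 3 and the Hölder continuity of $\Gamma$, it has a Hölder seminorm, for a fixed exponent, that grows at most exponentially in $n$. Interpolating between these bounds shows that $Z=\lim_nZ_n$ is Hölder continuous.

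By (III) for the host of $\mu$, we have $G(z_\mu)=G_{<m}(z_\mu)$. Then (I) and (III) give
$$G(z_\mu+w_m\Lambda_\epsilon(u))=G(z_\mu)+a_\mu\Phi(u).$$
With Proposition 2(C), they also show that $G$ is constant along each segment (8). It is zero on the track of the root.

Suppose that $u_\lambda(x)>0$, with $\lambda$ of stage $n$. The first half of $\pi_\lambda$ runs along one of these segments and leaves $G$ unchanged. The second half runs along the path of $\lambda$. Therefore
$$G(Z_n(x))-G(Z_{n-1}(x))=a_\lambda\Phi(u_\lambda(x)).$$
If no such $\lambda$ exists, then $Z_n(x)=Z_{n-1}(x)$. Summing over $n$, and using $G(0)=0$ and continuity, we obtain
$$\sum_\lambda a_\lambda\Phi(u_\lambda(x))=G(Z(x))=\sum_{\rho,i,j}c_ic_j\,g_\rho\big(\ell_{\rho ij}(Z(x))\big).$$
This is the required representation. ∎
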